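\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\renewcommand\P{\mathbb{P}}
\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title[Unavoidable ambiguities in 1D phase retrieval]{Unavoidable ambiguities in one-dimensional phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many pairs of signals in $\C^{N+1}$ with the same Fourier intensity must remain after one imposes just enough complex algebraic conditions to leave finitely many. We first compute the homology classes of the components of Edidin's incidence variety of ambiguities. They are given by the binary Krawtchouk numbers.

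From this we obtain a B\'ezout theorem and a fixed point theorem. Two general linear spaces of complementary dimension in the projective space of signals contain at least $2^{\lceil N/2\rceil}$ pairs with the same intensity, and a general matrix preserves, up to scale, the intensity of at least $2^N$ signals. We prove that both bounds are sharp for every $N$. We also show that a general $M$-dimensional subspace with $4M-5$ Fourier intensity measurements contains at least $2^{M-2}$ planes on which phase retrieval fails.
\end{abstract}

\maketitle

\section{Introduction}

A signal $x\in\C^{N+1}$ has Fourier transform $\hat x(\omega)=\sum_{n=0}^N x[n]\omega^n$, $\omega\in S^1$, and Fourier intensity $|\hat x(\omega)|^2$. The intensity does not detect a global phase or the conjugate reflection $x\mapsto\dot x$, which are the \emph{trivial ambiguities}. More generally, replacing some of the roots $\beta$ of $\hat x$ by their mirror images $1/\overline\beta$ changes the intensity only by a constant factor, and every ambiguity comes from flipping roots in this way \cite{BrSo,BePl15}. Hence, modulo phase, exactly $2^N$ signals have the intensity of a given general signal.

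Edidin \cite{Edi} assembled all pairs $(x,y)$ with the same intensity into an \emph{incidence variety} $I$. He showed that it has components $I_0,\dots,I_N$, indexed by the number of flipped roots, and that $I_k$ covers the space of signals $\binom Nk$ times. From this point of view $2^N$ is the number of points of $I$ that remain when we spend $N$ complex conditions on fixing $x$ up to scale.

There are other natural ways to spend $N$ conditions. We can impose some of them on $x$ and the rest on $y$. This asks for the measurements that are compatible with two competing priors. Or we can require $y=Tx$ for a matrix $T$. This asks for the signals whose diffraction pattern is reproduced by a given linear system. The question of this paper is: \emph{how many ambiguous pairs must such conditions leave?} Since the equations of $I$ involve complex conjugation, the number depends on the conditions, and it is not evident that any non-trivial pair has to survive.

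\begin{Example}\label{ex.intro}
Let $N=2$ and impose one linear condition on each signal. The conditions $\hat x(2)=0$, $\hat y(3)=0$ leave four pairs up to scale, namely
\[
x\in\{(6,-5,1),\,(2,-7,3)\},\qquad y\in\{(6,-5,1),\,(3,-7,2)\}.
\]
Two of them are non-trivial. Now take instead $x[0]=x[2]$ and $\hat y(-1)=i\,\hat y(1)$. The roots of $\hat x$ are $\beta$ and $1/\beta$. Flipping exactly one of them, say the second, gives the roots $\beta,\overline\beta$, and then $\hat y(-1)/\hat y(1)=|1+\beta|^2/|1-\beta|^2\ne i$. So only trivial pairs remain.
\end{Example}

We will see that the two non-trivial pairs in this example carry opposite signs, and that for large $N$ exponentially many pairs cannot cancel. The starting point (Theorem \ref{thm.class}) is that the intersection numbers of $I_k$ with products of linear spaces are the Krawtchouk numbers $K_k(j)$, defined by
\begin{equation}\label{eq.kraw}
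\sum_{k=0}^N K_k(j)\,t^k=(1-t)^j(1+t)^{N-j}.
\end{equation}
Edidin's covering degree is the entry $K_k(0)=\binom Nk$.

Our first main result (Theorems \ref{thm.bezout} and \ref{thm.sharp}) concerns two priors. Projective varieties of signals $V,W$ of complementary dimension in general position contain at least $2^{\lceil N/2\rceil}\deg V\deg W$ pairs with the same intensity. For every $N$ there is an open set of pairs of linear spaces with exactly $2^{\lceil N/2\rceil}$. If $j=\dim V\le N/2$ is prescribed, we find the exact minimum over linear spaces for $j=1$ and $j=\lfloor N/2\rfloor$. For the values in between we determine it only up to a factor $e^{j/2}$.

Our second main result (Theorem \ref{thm.eigen}) concerns a linear system. Call $x$ a \emph{phaseless eigenvector} of $T$ if the intensities of $Tx$ and $x$ are proportional. A general $T$ has at least $2^N$ phaseless eigenvectors. For each even $k$, at least $\binom{N+1}{k+1}$ of them have $k$ roots flipped by $T$; the case $k=0$ gives the $N+1$ ordinary eigenvectors. There is an open set of matrices for which all these bounds are equalities.

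Finally we apply the method to uniqueness under a single linear prior (Theorem \ref{thm.single}). A general subspace of dimension $M$ allows recovery of all its signals exactly when $N\ge 2M-2$. At the first length where this fails, which corresponds to $4M-5$ measurements, it fails on at least $2^{M-2}$ different planes.

Earlier work on priors, such as \cite{BePl18,BDES} and \cite[Section 5]{Edi}, uses dimension counts to show that ambiguities are rare or absent. For general phaseless measurements, non-embedding theorems \cite{HMW} and parity of degrees \cite{CEHV} have been used to show that at least one ambiguous pair exists. To our knowledge, the only one of the counts above that was known is the classical case of a fixed $x$. Bounding the number of real solutions from below by a signed count is a method from real enumerative geometry; see Eremenko and Gabrielov \cite{ErGa} and Soprunova and Sottile \cite{SoSo}. The closest result there is the sharp lower bound for real factorizations of a real polynomial in \cite[Section 7]{SoSo}. In our setting the signed counts are short computations, and most of the work goes into sharpness. For two priors we use a one-variable form of Viro's patchworking \cite{Vir}. For phaseless eigenvectors we use a free group of rotations, an idea going back to Hausdorff \cite{Hau}, together with the zeta function of Artin and Mazur \cite{ArMa}.

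\subsection{Notation}
Throughout $N\ge1$ and $\dot x[n]=\overline{x[N-n]}$. We regard non-zero signals as points of the complex projective space $\P^N$, and write $x\sim y$ if their intensities are proportional. By Parseval's identity this is the same as considering unit norm signals modulo phase, with equal intensities. We put
\[
I=\{(x,y)\in\P^N\times\P^N : x\sim y\}.
\]
Unlike \cite{Edi}, we allow $x[0]$ and $x[N]$ to vanish, so that $I$ is compact. This does not affect our counts (Remark \ref{rem.support}). A \emph{subvariety} is a closed complex algebraic subset of pure dimension, and its dimension is the complex one. ``Almost every'' refers to Lebesgue measure in local coordinates.

\section{Background on intersection numbers}

\subsection{Signed counts}\label{sec.signed}
Let $h_1,h_2\in H^2(\P^N\times\P^N,\Z)$ be the hyperplane classes of the two factors. A subvariety $Z$ of codimension $r$ has a class $[Z]\in H^{2r}$. If $V,W\subset\P^N$ have dimensions $j$ and $N-j$, and if $\Gamma_T=\{(x,Tx)\}$ is the graph of $T\in\GL_{N+1}(\C)$, then
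\begin{equation}\label{eq.classes}
[V\times W]=\deg V\deg W\; h_1^{N-j}h_2^{j},\qquad [\Gamma_T]=\sum_{j=0}^N h_1^{N-j}h_2^j .
\end{equation}
Let $Y$ be a closed oriented manifold of real dimension $2r$. We say that a smooth map $\mu\colon Y\to\P^N\times\P^N$ is \emph{transverse} to $Z$ if it misses the singular locus of $Z$ and is transverse to the smooth locus. For such a map we use two standard facts \cite[Section 0.4]{GrHa}, \cite[Chapters 2, 3]{GuPo}.

First, $\mu^{-1}(Z)$ is finite, and the sum of the orientation signs of its points is $\int_Y\mu^*[Z]$. In particular
\begin{equation}\label{eq.signed}
|\mu^{-1}(Z)|\ \ge\ \Bigl|\int_Y\mu^*[Z]\Bigr| .
\end{equation}
Second, if $\gamma\in\GL_{N+1}(\C)^2$ is close to the identity, then $\mu$ is also transverse to $\gamma Z$. The number of points of $\mu^{-1}(\gamma Z)$ is constant for such $\gamma$, and these points move continuously.

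\subsection{General translates}
The following is the differentiable version of Kleiman's transversality theorem.

\begin{Proposition}\label{prop.translate}
Let $\mu\colon Y\to\P^N\times\P^N$ be a smooth map and $Z$ a subvariety of codimension $r$. Let $G\subset\GL_{N+1}(\C)^2$ be a closed subgroup with an open orbit containing $\mu(Y)$, and let $\Sigma\subset Y$ be a finite union of submanifolds of real dimension less than $2r$. Then $\mu(\Sigma)\cap\gamma Z=\emptyset$ for almost every $\gamma\in G$. If $\dim_\R Y=2r$, then $\mu$ is also transverse to $\gamma Z$ for almost every $\gamma\in G$.
\end{Proposition}

\begin{proof}
For each $y\in Y$ the map $\gamma\mapsto\gamma^{-1}\mu(y)$ is a submersion. Write $Z$ as the union of its smooth locus and finitely many manifolds of smaller dimension. By the parametric transversality theorem \cite[Section 2.3]{GuPo}, for almost every $\gamma$ the map $\gamma^{-1}\mu$ and its restrictions to the pieces of $\Sigma$ are transverse to all these manifolds. When the dimension of the source is less than the codimension of the manifold, transverse means disjoint.
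\end{proof}

A real algebraic subset of a real algebraic manifold $Y$ which contains no connected component of $Y$ is a finite union of submanifolds of smaller dimension. Our exceptional sets $\Sigma$ will be of this kind.

\section{The homology classes of the incidence variety}

\subsection{Signals as divisors on the sphere}
It is convenient to move the unit circle to the real line. Let $\cP_N$ be the space of complex polynomials in $z$ of degree at most $N$, and let $\overline f$ denote $f$ with conjugated coefficients. The linear isomorphism
\[
\C^{N+1}\to\cP_N,\qquad x\mapsto f_x=\sum_{n=0}^N x[n]\,(z-i)^n(z+i)^{N-n}
\]
satisfies $f_{\dot x}=\overline{f_x}$ and $|f_x(z)|^2=(z^2+1)^N\,\bigl|\hat x\bigl(\tfrac{z-i}{z+i}\bigr)\bigr|^2$ for $z\in\R$. From now on we identify $x$ with $f_x$. Then $f\sim g$ means that $f\overline f$ and $g\overline g$ are proportional.

A point $f\in\P^N$ is the same as its divisor of roots, an effective divisor of degree $N$ on the Riemann sphere in which $\infty$ has multiplicity $N-\deg f$. Let $\sigma(z)=\overline z$. For divisors, $D\sim E$ means $D+\sigma D=E+\sigma E$.

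\subsection{The components}
For $0\le k\le N$ let $Y_k=\P(\cP_k)\times\P(\cP_{N-k})$ with its complex orientation, and define
\[
\mu_k\colon Y_k\to\P^N\times\P^N,\qquad \mu_k(p,q)=(pq,\ \overline p\,q),\qquad I_k=\mu_k(Y_k).
\]
These are the projective versions of the components of \cite[Section 4]{Edi}, parametrized by convolution as in \cite{BePl15,Edi}. We recall why $I=I_0\cup\dots\cup I_N$. If $D\sim E$, write $D=P+Q$ and $E=P'+Q$ with $P,P',Q$ effective and $P,P'$ of disjoint support. Then $P+\sigma P=P'+\sigma P'$ forces $P'\le\sigma P$, and equality holds because the degrees agree.

Call $f\in\P^N$ \emph{simple} if it has $N$ distinct roots in $\C\smallsetminus\R$, no two of them conjugate. If $f\sim g$ and $f$ is simple then so is $g$, and we call $(f,g)$ a simple pair. It has a single preimage $(p,q)$ in $\bigsqcup_k Y_k$, since the roots of $p$ must be the roots of $f$ that are not roots of $g$. By compactness, a neighborhood of $(f,g)$ in $I$ is the image of a neighborhood of $(p,q)$. So $I$ is a manifold near $(f,g)$, the roots of $f$ are local coordinates on it, and $\mu_k$ is a local diffeomorphism onto it.

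We call an $N$-dimensional subvariety $Z\subset\P^N\times\P^N$ \emph{regular} if every $\mu_k$ is transverse to $Z$ and every pair in $Z\cap I$ is simple. This is our precise meaning of general position. In this case $Z\cap I$ is the disjoint union of the finite sets $Z\cap I_k$, and $\mu_k$ maps $\mu_k^{-1}(Z)$ bijectively to $Z\cap I_k$. The pairs with $0<k<N$ are non-trivial ambiguities.

\begin{Lemma}\label{lem.regular}
Let $Z$ be a subvariety of dimension $N$, and let $G$ be $\GL_{N+1}(\C)^2$ or $U(N+1)^2$. The set of $\gamma\in G$ for which $\gamma Z$ is regular is open and of full measure, and each $|\gamma Z\cap I_k|$ is locally constant on it.
\end{Lemma}

\begin{proof}
The group $G$ is transitive on $\P^N\times\P^N$. The locus in $Y_k$ where $pq$ is not simple is a proper real algebraic subset, cut out by the discriminant of $pq\,\overline{pq}$. Now apply Proposition \ref{prop.translate} and the second fact of Section \ref{sec.signed}.
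\end{proof}

\begin{Remark}\label{rem.support}
We may add to the exceptional locus the pairs in which one of the signals has a vanishing first or last entry. So for almost every $\gamma$ all the signals we count have full support, as in \cite{Edi}, and none of the ambiguities is a shift.
\end{Remark}

\subsection{Krawtchouk numbers}

\begin{Theorem}[The class of $I_k$]\label{thm.class}
For $0\le j,k\le N$ we have
\[
\int_{Y_k}\mu_k^*\bigl(h_1^{N-j}h_2^j\bigr)=K_k(j).
\]
Consequently, if $Z$ is regular and $[Z]=\sum_j d_j\,h_1^{N-j}h_2^j$, then $|Z\cap I_k|\ge\bigl|\sum_j d_jK_k(j)\bigr|$.
\end{Theorem}

\begin{proof}
Let $a,b$ be the hyperplane classes of the two factors of $Y_k$. Multiplication of polynomials is a linear embedding in each variable, so $\mu_k^*h_1=a+b$. The map $p\mapsto\overline p$ reverses the orientation of a complex line defined over $\R$, so it sends $a$ to $-a$. Hence $\mu_k^*h_2=b-a$. The integral is therefore the coefficient of $a^kb^{N-k}$ in $(b+a)^{N-j}(b-a)^j$, which is $K_k(j)$. The inequality follows from \eqref{eq.signed}.
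\end{proof}

\begin{Example}
For $N=4$ the numbers $K_k(j)$ are
\[
\begin{array}{c|rrrrr}
 & I_0&I_1&I_2&I_3&I_4\\ \hline
j=0&1&4&6&4&1\\
j=1&1&2&0&-2&-1\\
j=2&1&0&-2&0&1\\
j=3&1&-2&0&2&-1\\
j=4&1&-4&6&-4&1
\end{array}
\]
The top row consists of the covering degrees found in \cite{Edi}. The rows are the subject of Section \ref{sec.two}, and the column sums $5,0,10,0,1$ are the subject of Section \ref{sec.eigen}.
\end{Example}

\section{Ambiguities between two priors}\label{sec.two}

Put $\kappa(N,j)=\sum_{k=0}^N|K_k(j)|$.

\begin{Theorem}[B\'ezout theorem for ambiguities]\label{thm.bezout}
Let $V,W\subset\P^N$ be subvarieties of dimensions $j$ and $N-j$ such that $V\times W$ is regular. For each $k$ there are at least $|K_k(j)|\deg V\deg W$ pairs in $(V\times W)\cap I_k$. The total number of pairs $x\in V$, $y\in W$ with $x\sim y$ is at least
\[
\kappa(N,j)\deg V\deg W\ \ge\ 2^{\lceil N/2\rceil}\deg V\deg W .
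\]
\end{Theorem}

\begin{proof}
By \eqref{eq.classes} and Theorem \ref{thm.class}, only the last inequality needs proof. At $t=i$ the polynomial \eqref{eq.kraw} takes the value $w=(-i)^j(1+i)^N$. Its real part is a signed sum of the $K_k(j)$ with $k$ even, and its imaginary part is a signed sum of those with $k$ odd. Hence $\kappa(N,j)\ge|\operatorname{Re}w|+|\operatorname{Im}w|=2^{\lceil N/2\rceil}$.
\end{proof}

\begin{Remark}
If $V$ and $W$ are linear, exactly two of the pairs are trivial. They come from the points $V\cap W$ and $V\cap\overline W$. So the disappearance of all non-trivial pairs, seen in Example \ref{ex.intro}, cannot happen in general position once $N\ge3$.
\end{Remark}

Let $\nu(N,j)$ be the minimum of $|(V\times W)\cap I|$ over all linear spaces $V,W\subset\P^N$ of dimensions $j,N-j$ with $V\times W$ regular. By Lemma \ref{lem.regular} it is attained on a non-empty open set of pairs $(V,W)$. Clearly $\nu(N,0)=2^N$ and $\nu(N,j)=\nu(N,N-j)$.

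\begin{Theorem}[The minimal number of ambiguous pairs]\label{thm.sharp}
(i) $\nu(N,\lfloor N/2\rfloor)=2^{\lceil N/2\rceil}$.

(ii) $\nu(N,1)=\kappa(N,1)=2\binom{N-1}{\lfloor (N-1)/2\rfloor}$.

(iii) For $1\le j\le N/2$,
\[
2^N\Bigl(\frac{j}{eN}\Bigr)^{j/2}\ \le\ \kappa(N,j)\ \le\ \nu(N,j)\ \le\ 2^N\Bigl(\frac jN\Bigr)^{j/2}.
\]
\end{Theorem}

\begin{Remark}
We do not know whether $\nu(N,j)=\kappa(N,j)$ for all $j$.
\end{Remark}

The proof rests on an explicit example for $j=1$ and a way to multiply examples.

\subsection{A pencil and a hyperplane}

\begin{Proposition}\label{prop.pencil}
Let $\lambda\in S^1$ not be a root of unity. Let $V\subset\P^N$ be the line spanned by $1$ and $z^N$, and let $W$ be the hyperplane of polynomials $\sum g_nz^n$ with $g_0=\lambda g_N$. Then $V\times W$ is regular, and for every $k$
\[
|(V\times W)\cap I_k|=\frac{|N-2k|}{N}\binom Nk=|K_k(1)| .
\]
\end{Proposition}

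\begin{proof}
The polynomials $1$ and $z^N$ are equivalent only to themselves and do not lie in $W$, so they contribute nothing. Let $\zeta=e^{2\pi i/N}$. The remaining points of $V$ are
\[
f_t=\prod_{n=1}^N(z+\zeta^nt)=z^N-(-t)^N,\qquad t\in\C^\times,
\]
and $t\mapsto f_t$ is an unramified covering of degree $N$. Conjugating the factors indexed by a $k$-element set $J\subset\{1,\dots,N\}$ gives a monic polynomial with constant term $\zeta_J\,t^{N-k}\,\overline t^{\,k}$, where $\zeta_J$ is a power of $\zeta$. With $t=e^{\rho+i\theta}$, this polynomial lies in $W$ if and only if
\[
e^{N\rho+i(N-2k)\theta}=\lambda/\zeta_J .
\]
If $N=2k$ there is no solution, because $\lambda/\zeta_J$ is not a positive real number. Otherwise there are exactly $|N-2k|$ solutions $t$. They are non-degenerate, because the linear map $(\rho,\theta)\mapsto(N\rho,(N-2k)\theta)$ is invertible.

Each solution $t$ lies on $S^1$ and is not a root of unity. Hence $t^N\notin\R$ and $f_t$ is simple. So $V\times W$ is regular, and each pair in $(V\times W)\cap I_k$ comes from exactly $N$ choices of $(t,J)$. This gives the count. Finally, $K_k(1)=\binom{N-1}{k}-\binom{N-1}{k-1}=\frac{N-2k}{N}\binom Nk$.
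\end{proof}

\subsection{Gluing two pairs of priors}
Multiplication by a positive number commutes with $\sigma$. This allows us to place the roots of two examples at very different scales, where they can be flipped independently. The main point is to exclude additional solutions.

\begin{Proposition}\label{prop.glue}
$\nu(N_1+N_2,\,j_1+j_2)\le\nu(N_1,j_1)\,\nu(N_2,j_2)$.
\end{Proposition}

\begin{proof}
For $s=1,2$ let $V_s,W_s\subset\P^{N_s}$ be linear spaces attaining $\nu(N_s,j_s)$. We use the same letters for the corresponding vector subspaces of $\cP_{N_s}$. Let $I^{(s)}$ be the incidence variety in degree $N_s$, and let $B_s=(V_s\times W_s)\cap I^{(s)}$. This is a non-empty finite set of simple pairs. Every polynomial occurring in it has degree exactly $N_s$ and non-zero constant term.

Put $N=N_1+N_2$. For $f=\sum c_nz^n\in\cP_N$ and $\eta>0$ let
\[
\lo(f)=\sum_{n\le N_1}c_nz^n\in\cP_{N_1},\qquad \hi(f)=\sum_{n\ge N_1}c_nz^{n-N_1}\in\cP_{N_2},\qquad f^\eta(z)=f(z/\eta).
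\]
Define
\[
V_\eta=\{f\in\cP_N:\ \lo(f)\in V_1,\ \hi(f^\eta)\in V_2\},
\]
and define $W_\eta$ in the same way from $W_1,W_2$. The map $f\mapsto(\lo(f),\eta^{N_1}\hi(f^\eta))$ identifies $V_\eta$ with the subspace of $V_1\oplus V_2$ on which the coefficient of $z^{N_1}$ in the first polynomial equals the constant term of the second. This is one non-trivial condition, so $V_\eta$ has projective dimension $j_1+j_2$. Likewise $W_\eta$ has projective dimension $N-j_1-j_2$. We show that for small $\eta$ the product $V_\eta\times W_\eta$ is regular and meets $I$ in $|B_1||B_2|$ points.

\medskip
\emph{Step 1: location of the solutions.} Consider a sequence $\eta\to0$ and, for each of its terms, a pair $(f,g)\in(V_\eta\times W_\eta)\cap I$. After passing to a subsequence,
\[
(f,g)\to(F,G),\qquad (f^\eta,g^\eta)\to(F',G')
\]
in $\P^N\times\P^N$. Both limits lie in $I$. Since $\sigma$ fixes $\infty$ and $0$, the polynomials $F,G$ have the same degree $d$, and $F',G'$ have the same order of vanishing $d'$ at $0$. The $d$ roots of $f$ that stay bounded give roots of $f^\eta$ that tend to $0$. Thus $d\le d'$. We make two observations.
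\begin{itemize}
\item[(a)] If $d\le N_1$, then $(F,G)=(\lo F,\lo G)$ belongs to $B_1$, and so $d=N_1$.
\item[(b)] If $d'\ge N_1$, then $(z^{-N_1}F',z^{-N_1}G')=(\hi F',\hi G')$ belongs to $B_2$, and so $d'=N_1$.
\end{itemize}
By (a) we always have $d\ge N_1$, and by (b) we always have $d'\le N_1$. Hence $d=d'=N_1$, and both (a) and (b) apply. Separating the bounded roots from the others, we can write, up to scalars,
\begin{equation}\label{eq.product}
f(z)=f_1(z)f_2(\eta z),\qquad g(z)=g_1(z)g_2(\eta z).
\end{equation}
Here $f_1,g_1$ are monic of degree $N_1$, $f_2(0)=g_2(0)=1$, and $(f_s,g_s)$ converges to a point of $B_s$. For small $\eta$ a fixed circle centered at $0$ separates the roots of the first factors from those of the second. This circle is $\sigma$-invariant, so $(f_s,g_s)\in I^{(s)}$.

It follows that, given a neighborhood $\mathcal U$ of $B_1\times B_2$ in $I^{(1)}\times I^{(2)}$, for all small $\eta$ every point of $(V_\eta\times W_\eta)\cap I$ comes from $\mathcal U$ by formula \eqref{eq.product}.

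\medskip
\emph{Step 2: the local count.} If $\mathcal U$ is small, it is a manifold of real dimension $2N$. For small $\eta>0$, formula \eqref{eq.product} maps it diffeomorphically onto an open set of simple pairs in $I$, since in root coordinates it only rescales the last $N_2$ roots. With the normalizations above,
\[
\lo(f)=\lo\bigl(f_1(z)f_2(\eta z)\bigr),\qquad \eta^{N_1}\hi(f^\eta)=\hi\bigl(\eta^{N_1}f_1(z/\eta)\,f_2(z)\bigr).
\]
The right-hand sides are polynomial in $\eta$ and in the coefficients of $f_1,f_2$, and at $\eta=0$ they equal $f_1$ and $f_2$. The same holds for $g$. Therefore the condition $(f,g)\in V_\eta\times W_\eta$ is a system of $N$ complex equations on $\mathcal U$, smooth in $\eta\in\R$, which at $\eta=0$ says that $(f_s,g_s)\in V_s\times W_s$ for $s=1,2$.

By regularity each point of $B_1\times B_2$ is a non-degenerate solution at $\eta=0$. By the implicit function theorem we can shrink $\mathcal U$ so that for all small $\eta$ it contains exactly $|B_1||B_2|$ solutions, all non-degenerate. By Step 1 there are no others.
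\end{proof}

\subsection{Proof of Theorem \ref{thm.sharp}}

\begin{proof}
Theorem \ref{thm.bezout} gives $\nu(N,j)\ge\kappa(N,j)\ge2^{\lceil N/2\rceil}$. Proposition \ref{prop.pencil} gives $\nu(N,1)\le\kappa(N,1)$, and the sum $\kappa(N,1)=\sum_k\bigl|\binom{N-1}{k}-\binom{N-1}{k-1}\bigr|$ telescopes to twice the largest binomial coefficient of order $N-1$. This proves (ii). By Proposition \ref{prop.glue},
\begin{equation}\label{eq.blocks}
\nu(N,j)\le\prod_{s=1}^j\kappa(n_s,1)\qquad\text{whenever } N=n_1+\dots+n_j,\ n_s\ge1 .
\end{equation}

(i) The case $N=1$ is clear. For $N\ge2$ and $j=\lfloor N/2\rfloor$, take all $n_s=2$, except for one $n_s=3$ if $N$ is odd. Since $\kappa(2,1)=2$ and $\kappa(3,1)=4$, the product in \eqref{eq.blocks} is $2^{\lceil N/2\rceil}$.

(iii) Evaluate \eqref{eq.kraw} at $t=e^{i\theta}$ with $\sin^2(\theta/2)=j/N$. This gives
\[
\kappa(N,j)\ge2^N(j/N)^{j/2}(1-j/N)^{(N-j)/2},
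\]
and $(1-j/N)^{N-j}=\bigl(1+\frac{j}{N-j}\bigr)^{-(N-j)}\ge e^{-j}$. For the upper bound let $n\ge2$ and $l=\lfloor n/2\rfloor$. The elementary inequality $\binom{2l}{l}\le4^l/\sqrt{3l+1}$ yields
\[
\kappa(n,1)=2^n\,4^{-l}\binom{2l}{l}\le\frac{2^n}{\sqrt{n+1}} .
\]
Now use \eqref{eq.blocks} with all $n_s\ge\lfloor N/j\rfloor\ge 2$, so that $n_s+1>N/j$.
\end{proof}

\section{Signals whose intensity is preserved by a linear map}\label{sec.eigen}

A \emph{phaseless eigenvector} of $T\in\GL_{N+1}(\C)$ is a point $x\in\P^N$ with $Tx\sim x$. It has \emph{type} $k$ if $(x,Tx)\in I_k$. We call $T$ regular if its graph is regular. In that case each phaseless eigenvector has exactly one type.

\begin{Theorem}[Phaseless eigenvectors]\label{thm.eigen}
(i) Almost every invertible matrix is regular, and so is almost every unitary matrix.

(ii) A regular matrix has at least $\binom{N+1}{k+1}$ phaseless eigenvectors of type $k$ for each even $k\le N$, and hence at least $2^N$ in total.

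(iii) There is a non-empty open set of regular matrices with exactly $2^N$ phaseless eigenvectors. These matrices have exactly $\binom{N+1}{k+1}$ of each even type $k$ and none of odd type.
\end{Theorem}

\begin{Remark}
Type $0$ consists of the eigenvectors of $T$, and type $N$ of the solutions of the antilinear eigenvalue problem $Tx=\lambda\dot x$. The remaining phaseless eigenvectors, of which there are at least $2^N-N-2$, are sent by $T$ to non-trivial ambiguities of themselves. If $T$ is unitary, the intensities of $x$ and $Tx$ are equal and not merely proportional. We do not claim that the open set in (iii) contains a unitary matrix.
\end{Remark}

The matrices in (iii) will be perturbations of one that moves all the roots by a rotation of the sphere.

\subsection{A free semigroup of isometries}
Give the Riemann sphere its round metric. Then $\sigma$ is a reflection, and the rotations are the M\"obius transformations with matrix in $SU(2)$. The next lemma is of a classical kind \cite{Hau}; we include a proof.

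\begin{Lemma}\label{lem.free}
There is a rotation $R$ of infinite order such that the group generated by $R$ and $\sigma$ is the free product $\langle R\rangle*\langle\sigma\rangle\cong\Z*\Z/2$.
\end{Lemma}

\begin{proof}
If $R$ has matrix $U\in SU(2)$, then $\sigma R\sigma$ has matrix $\overline U=(U^t)^{-1}$. For $U_0=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, the matrices $U_0$ and $U_0^t$ freely generate a free group \cite{San}. So for every non-trivial element $v$ of the free group on two letters, the polynomial identity $v\bigl(U,(U^t)^{-1}\bigr)^2=1$ fails somewhere on $SL_2(\C)$. Since $SU(2)$ is connected and Zariski dense in $SL_2(\C)$, the identity holds only on a null subset of $SU(2)$. Choose $U$ outside these countably many null sets.

The natural homomorphism from $\Z*\Z/2$ to the isometry group is then injective on the subgroup of index two generated by $R$ and $\sigma R\sigma$. The other elements reverse orientation, so they are not in the kernel either.
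\end{proof}

Fix such an $R$ and put $S=R\sigma$. By a \emph{word} we mean a non-empty product $L_m\cdots L_1$ of letters $L_s\in\{R,S\}$, and we call $L_1$ its \emph{last letter}. By the normal form in a free product, distinct words are distinct isometries. In particular every word has infinite order.

A word with an odd number of letters $S$ reverses orientation. It has no fixed point, for otherwise it would be a reflection and have order two. A word with an even number of letters $S$ is a rotation of infinite order, and has exactly two fixed points. If two words $w,w'$ fix the same point, they are rotations about the same axis, so $ww'=w'w$ as words. Hence $w$ and $w'$ have the same last letter, and they are equal if they have the same length.

Let $\Omega$ be the set of points fixed by some word. For $z\in\Omega$ let $L_z$ be the common last letter of the words fixing $z$, and put $\varphi(z)=L_zz$.

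\begin{Lemma}\label{lem.periodic}
The map $\varphi$ is a permutation of $\Omega$ with finite orbits. There are exactly $2^N$ effective $\varphi$-invariant divisors of degree $N$ supported on $\Omega$.
\end{Lemma}

\begin{proof}
If $L_m\cdots L_1$ fixes $z$, then $L_1L_m\cdots L_2$ fixes $L_1z=\varphi(z)$. So $\varphi$ maps $\Omega$ to itself, and repeating the argument gives $\varphi^m(z)=z$. Conversely, a fixed point of $\varphi^m$ is fixed by a word of length $m$. Thus $\varphi$ is a permutation with finite orbits.

Among the words of length $m$, exactly $2^{m-1}$ have fixed points. Each has two, and no two of these words share one. So $\varphi^m$ has exactly $2^m$ fixed points. An invariant effective divisor is a sum of orbits $O$, so the generating function of these divisors by degree is
\[
\prod_O\bigl(1-t^{|O|}\bigr)^{-1}=\exp\Bigl(\sum_{m\ge1}|\mathrm{Fix}(\varphi^m)|\,\frac{t^m}{m}\Bigr)=\frac1{1-2t}. \qedhere
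\]
\end{proof}

\subsection{The phaseless eigenvectors of a rotation}
Write $R(z)=(az+b)/(cz+d)$ and define an invertible linear map of $\cP_N$ by
\[
(T_0f)(z)=(cz+d)^Nf(R(z)).
\]
On divisors it acts by $D\mapsto R^{-1}D$.

\begin{Proposition}\label{prop.rotation}
Every $\mu_k$ is transverse to $\Gamma_{T_0}$, and $\sum_k|\mu_k^{-1}(\Gamma_{T_0})|=2^N$.
\end{Proposition}

\begin{proof}
A point of $Y_k$ is a pair of effective divisors $(P,Q)$ of degrees $k$ and $N-k$. It maps to $\Gamma_{T_0}$ if and only if $R^{-1}(P+Q)=\sigma P+Q$, that is,
\begin{equation}\label{eq.fixed}
P+Q=SP+RQ .
\end{equation}
Suppose this holds. List the points of $P$ and $Q$ with multiplicity as $z_1,\dots,z_N$. Put $L_s=S$ for those listed from $P$ and $L_s=R$ for those listed from $Q$. By \eqref{eq.fixed} there is a permutation $\pi$ with $L_sz_s=z_{\pi(s)}$ for all $s$. Following the cycle of $\pi$ through $s$ produces a word that fixes $z_s$ and has last letter $L_s$. Hence $z_s\in\Omega$ and $L_s=L_{z_s}$.

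So $D=P+Q$ is a $\varphi$-invariant divisor on $\Omega$, and $P$ and $Q$ are its parts supported on $\{L_z=S\}$ and $\{L_z=R\}$. Conversely, splitting an invariant divisor in this way gives a solution of \eqref{eq.fixed}. The count now follows from Lemma \ref{lem.periodic}.

For transversality, fix a solution and write $D=\sum r_z\,z$. The multiplicities $r_z$ may exceed one, and they are constant on the orbits of $\varphi$. A divisor $D'$ near $D$ is uniquely a sum $\sum D'_z$, with $D'_z$ of degree $r_z$ supported near $z$. Since $P$ and $Q$ have disjoint supports, $(P',Q')\mapsto P'+Q'$ is a local diffeomorphism $Y_k\to\P^N$ at $(P,Q)$. Under it, equation \eqref{eq.fixed} becomes $\Psi(D')=D'$, where $\Psi(D')=\sum_z L_zD'_z$. We must show that $1$ is not an eigenvalue of the derivative of $\Psi$ at $D$.

For each $z$ in the support of $D$ choose a rotation taking $z$ to $0$, and use it as a holomorphic coordinate $\xi_z$ near $z$. For $1\le l\le r_z$ let $e_{z,l}(D')$ be the $l$-th elementary symmetric function of the $\xi_z$-coordinates of the points of $D'_z$. The $e_{z,l}$ form a system of holomorphic coordinates on $\P^N$ centered at $D$. In the coordinates $\xi_z$ and $\xi_{\varphi(z)}$ the map $L_z$ is an isometry fixing $0$, so it has the form $\xi\mapsto u_z\xi$ or $\xi\mapsto u_z\overline\xi$ with $|u_z|=1$. Hence
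\[
e_{\varphi(z),l}\circ\Psi=u_z^l\,e_{z,l}\qquad\text{or}\qquad e_{\varphi(z),l}\circ\Psi=u_z^l\,\overline{e_{z,l}} .
\]
Thus $\Psi$ is real linear in these coordinates.

If $z$ has period $m$, the word of length $m$ fixing $z$ is a rotation $\xi_z\mapsto u\xi_z$ of infinite order. Then $\Psi^m$ multiplies the coordinate $e_{z,l}$ by $u^l\neq1$. So every coordinate of a fixed vector of $\Psi$ vanishes, as required.
\end{proof}

\begin{Example}
Let $N=2$. The fixed points of $\varphi$ are the two poles $z_+,z_-$ of $R$. There is one orbit of length two, formed by the poles of $S^2$, which $S$ interchanges. The divisors $2z_+$, $z_++z_-$, $2z_-$ are the three eigenvectors of $T_0$, and the orbit of length two is its one further phaseless eigenvector, of type $2$.
\end{Example}

\subsection{Proof of Theorem \ref{thm.eigen}}

\begin{proof}
(i) The translate of the diagonal by $(A,B)$ is the graph of $BA^{-1}$, so this follows from Lemma \ref{lem.regular}.

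(ii) By \eqref{eq.classes} and Theorem \ref{thm.class}, the number of phaseless eigenvectors of type $k$ is at least $|\sum_jK_k(j)|$. Summing \eqref{eq.kraw} over $j$ gives
\[
\sum_{j=0}^N(1-t)^j(1+t)^{N-j}=\frac{(1+t)^{N+1}-(1-t)^{N+1}}{2t}=\sum_{k\text{ even}}\binom{N+1}{k+1}t^k .
\]
At $t=1$ this equals $2^N$.

(iii) By Proposition \ref{prop.rotation} and the stability of transverse intersections, $\sum_k|\mu_k^{-1}(\Gamma_T)|=2^N$ for all $T$ in a neighborhood of $T_0$. By (i) and Lemma \ref{lem.regular}, the regular matrices in this neighborhood form a non-empty open set. They have exactly $2^N$ phaseless eigenvectors, and (ii) forces the stated distribution of types.
\end{proof}

\section{Phase retrieval for vectors in a linear subspace}

We now impose the same linear conditions on both signals. A two-dimensional subspace of $\C^{N+1}$ will be called an \emph{ambiguous plane} if it is spanned by two signals with the same intensity. The signals of a subspace $W$ are all determined within $W$, up to global phase, exactly when $W$ contains no ambiguous plane.

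\begin{Theorem}[Ambiguous planes in a subspace]\label{thm.single}
Let $W\subset\C^{N+1}$ be a linear subspace of dimension $M\ge2$.

(i) If $N\ge2M-2$, almost every $W$ contains no ambiguous plane.

(ii) If $N\le2M-3$, every $W$ contains an ambiguous plane.

(iii) If $N=2M-3$, then for almost every $W$ the number of ambiguous planes in $W$ is finite and at least $2^{M-2}$. Only one of them is spanned by a trivial pair $x,\dot x$.
\end{Theorem}

\begin{Remark}
Parts (i) and (ii) are dimension counts, included to locate the threshold. The intensity is determined by $2N+1$ of its values, so (iii) concerns $4M-5$ phaseless measurements on $\C^M$. It was conjectured in \cite{BCMN} that $4M-5$ measurements never determine all vectors. For arbitrary measurement vectors, a parity argument produces one ambiguous plane when $M-1$ is a power of two \cite{CEHV}, while for $M=4$ Vinzant \cite{Vin} found measurements with none. Part (iii) shows that Fourier measurements force exponentially many, in every dimension. We make no claim of sharpness here.
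\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm.single}]
Let $r=N+1-M$ be the codimension of $W$, and let $Z=\P(W)\times\P(W)$, of codimension $2r$. We cannot use $Y_k$ directly, since the pairs $(x,x)$ give an excess intersection with $Z$. We pass instead to a submanifold that avoids them.

For $k\ge1$ let $\cQ_k\subset\P(\cP_k)$ be the smooth quadric of polynomials $p=\sum p_nz^n$ with $\sum p_n^2=0$. This equation says that the real and imaginary parts of the coefficient vector are orthogonal and of equal length. Hence $p$ and $\overline p$ are linearly independent for $p\in\cQ_k$, and every plane of the form $\langle p,\overline p\rangle$ contains exactly two points of $\cQ_k$. Put
\[
Y_k'=\cQ_k\times\P(\cP_{N-k})\subset Y_k ,
\]
a compact complex manifold of dimension $N-1$. Since $I=\bigcup I_k$, the ambiguous planes are exactly the planes $q\langle p,\overline p\rangle$ with $(p,q)\in Y_k'$ for some $k\ge1$. Such a plane lies in $W$ if and only if $\mu_k(p,q)\in Z$. The image $\mu_k(Y_k')$ lies in the complement of the diagonal, which is an open orbit of the diagonal action of $\GL_{N+1}(\C)$. So Proposition \ref{prop.translate} applies to $\mu_k|_{Y_k'}$ and this group.

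(i) Here $2r>N-1$, so $\mu_k(Y_k')$ misses $Z$ for almost every $W$.

(ii) Here $2r\le N-1$. The conditions $q\in W$ and $zq\in W$ are $2r$ linear equations on the $N$-dimensional space $\cP_{N-1}$, so they have a solution $q\ne0$. For non-real $\beta$, the polynomials $(z-\beta)q$ and $(z-\overline\beta)q$ span an ambiguous plane in $W$.

(iii) Here $2r=N-1$ and $r=M-2$. Let $\Sigma_k\subset Y_k'$ be the real algebraic subset where $p$ and $\overline p$ have a common root on the sphere. It contains no component of $Y_k'$. Indeed $\cQ_1=\{z+i,\,z-i\}$, and for $k\ge2$ the quadric $\cQ_k$ is connected and contains $z^k+i$. So for almost every $W$, each $\mu_k|_{Y_k'}$ is transverse to $Z$ and $\mu_k(\Sigma_k)$ misses $Z$. In particular $W$ contains finitely many ambiguous planes.

If $(p,q)\notin\Sigma_k$, the common zeros of the plane $q\langle p,\overline p\rangle$ form the divisor of $q$. The plane therefore determines $k$, $q$ and $\langle p,\overline p\rangle$. So each ambiguous plane in $W$ comes from exactly two points of $\bigsqcup_kY_k'$. In the notation of the proof of Theorem \ref{thm.class}, the class of $Y_k'$ in $Y_k$ is $2a$. For $k=2l+1$ we obtain
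\[
\int_{Y_k'}\mu_k^*[Z]=\int_{Y_k}2a\,(b+a)^r(b-a)^r=2(-1)^l\binom rl .
\]
By \eqref{eq.signed} there are at least $\binom rl$ ambiguous planes in $W$ with $k=2l+1$. Summing over $0\le l\le r$ gives at least $2^{M-2}$.

Finally, the planes in $W$ spanned by a trivial pair are the conjugation invariant planes in $W\cap\overline W$. This space is conjugation invariant of dimension at least $N+1-2r=2$. It contains only finitely many invariant planes, so its dimension is exactly two.
\end{proof}

\end{document}
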